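# Approximate shortest paths on Cayley graphs of permutation groups are a lattice problem, up to quasi-polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the length of a shortest word for a permutation in given generators is PSPACE-hard. We identify the complexity of finding an approximately shortest word, up to quasi-polynomial factors. A randomized algorithm with quasi-polynomial running time and approximation ratio exists for all permutation groups if and only if one exists for the closest vector problem in lattices. Both quantities are measured in the input length, and words are output as straight-line programs. The ratio is taken against the distance of the given element, and the time bound involves neither that distance nor the diameter. For soluble permutation groups of bounded derived length, the equivalence holds with polynomial time and ratio. Unconditionally, we obtain the ratio $\exp(O(n^{1/3}\log^3 n))$ in quasi-polynomial time for groups of degree $n$ with polynomially many generators. The algorithm is built from random walks, combined over all distance scales.

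## 1. Introduction

### 1.1 Broader context

The CayleyPy project looks for a pathfinding method that works on arbitrary Cayley graphs. Chervov et al. [C+] learn a "diffusion distance" from random walks and use it to guide a search. They point out that this quantity differs from the true distance, and they correct it by reinforcement learning. Their experiments raise two theoretical questions. How close to the shortest path can a general method based on random walks come? What prevents it from coming closer?

One obstacle is visible in abelian groups. An abelian group with $q$ generators is a quotient $\mathbb Z^q/\Lambda$, and pathfinding in it is a lattice problem in the $\ell_1$ norm.

| Graph | Group | Lattice (abelian case) |
|---|---|---|
| vertex | element | coset of $\Lambda$ |
| closed path | relation | vector of $\Lambda$ |
| shortest path | shortest word | closest vector |
| diameter | God's number | covering radius in $\mathbb Z^q$ |

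We prove that, up to quasi-polynomial factors, this is the only obstacle in permutation groups.

### 1.2 Present case study: approximately shortest words

Let $G=\langle S\rangle$ be a finite group. Write $|g|$ for the length of a shortest word in $S\cup S^{-1}$ with value $g$. Logarithms are to base 2.

Shortest words may be too long to write down, so we output **programs** (straight-line programs). Each line of a program is a generator, the empty word, the inverse of an earlier line, or the product of two earlier lines. The **length** of a program always means the length of the expanded word. Both the length and the value can be computed without expanding.

A pathfinding algorithm has **ratio** $\alpha$ if, on input $(S,g)$, it returns with probability at least $2/3$ a program for $g$ of length at most $\alpha|g|$.

In the **closest vector problem** (CVP), the input is a basis of an integer lattice and an integer target. An algorithm of ratio $\alpha$ finds a lattice vector whose Euclidean distance to the target is at most $\alpha$ times the minimum.

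For both problems, "polynomial" and "quasi-polynomial" mean $N^{O(1)}$ and $\exp((\log N)^{O(1)})$, where $N$ is the input length.

### 1.3 Algorithmic contributions

**Reduction to the layers of a normal series.** The general result concerns *layered groups*, defined in Section 2.1. Such a group comes with a normal series of length $h$ and with arithmetic in its quotients. Each factor of the series is of one of two kinds:

- it is abelian and has a lattice solver of ratio $\gamma$; or
- it has a table of words of length at most $\Delta$.

The integer $b\ge100$ bounds $|S|$, $\log|G|$, $h$ and the size of the tables.

**Theorem 1.** *In a layered group, a randomized algorithm using $(b\log 2\gamma)^{O(1)}$ elementary operations and solver calls finds, for any given $g$ and with probability at least $0.9$, a program for $g$ of length at most*
$$\Delta\,(\gamma b)^{O(h^2)}\,|g|.$$

**From diffusion to true distance.** A random walk of $t$ steps is only guaranteed to control distances of order $\sqrt t$. Using walks directly therefore squares the length, and it takes time polynomial in $|g|$ rather than in $\log|g|$. The main step of the proof, Proposition 2.6, removes both losses.

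### 1.4 Mathematical contributions

**Equivalence with lattice problems.**

**Theorem 2.**

*(a) A randomized algorithm with quasi-polynomial time and ratio exists for all three of the following problems or for none: pathfinding in permutation groups, pathfinding in abelian permutation groups, and CVP.*

*(b) Fix $h\ge1$. A randomized algorithm with polynomial time and ratio exists for pathfinding in soluble permutation groups of derived length at most $h$ if and only if one exists for CVP.*

No such algorithm for CVP is known.

**Unconditional algorithms.** Lattice reduction gives the following.

**Theorem 3.**

*(a) For permutation groups of degree $n$ with $n^{O(1)}$ generators, the ratio $\exp(O(n^{1/3}\log^3n))$ is achievable in randomized quasi-polynomial time.*

*(b) Fix $r$. For groups generated by upper unitriangular $r\times r$ matrices over $\mathbb Z/m$, the ratio $|S|^{O(1)}\exp(O(\sqrt{\log m}))$ is achievable in randomized time polynomial in $|S|$ and $\log m$.*

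**Compressed near-geodesics.**

**Theorem 4.** *Let $G$ be a finite soluble group of derived length $h$, with any generating set, and let $b=\max(100,\lceil\log|G|\rceil)$. Every $g\in G$ has a program with $b^{O(1)}$ lines and length at most $b^{O(h^2)}|g|$.*

Here $h=O(\log b)$ by [Gl].

**In summary**, non-commutativity adds at most a quasi-polynomial factor to the difficulty of pathfinding in permutation groups. The results matter most for graphs of large diameter. They do not improve the known word lengths for the LRX graphs of [C+], and the constants are far from practical.

### 1.5 Review. Pathfinding on finite Cayley graphs: hardness, algorithms and sources of ideas

**Optimal pathfinding.** The exact problem is NP-hard [EG], and PSPACE-complete when the length bound is written in binary [J]. Lohrey and Thumm [LT] proved PSPACE-completeness already for metabelian permutation groups with symmetric generating sets. Theorem 2(b) applies to these groups. Their result also shows that Theorem 4 fails for exactly shortest words unless NP = PSPACE.

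**Non-optimal pathfinding.** The Schreier–Sims algorithm can return exponentially long words [F+]. Efficient methods exist for special generators of $S_n$ [BBS, KTT] and for groups that admit a Solovay–Kitaev procedure [Br]. Their length bounds do not refer to the distance of the given element. Approximate geodesics in certain fixed infinite metabelian groups are studied in [KM].

**Diameters.** The largest diameter of a permutation group of degree $n$ is $\exp((1+o(1))\sqrt{n\ln n})$ [BS]. We know of no earlier quasi-polynomial algorithm with a ratio below this for all permutation groups. Transitive groups have quasi-polynomial diameter [HS]. The closest structural work is by Eberhard, Maini, Sabatini and Tracey [EMST]. They descend a normal series to bound the worst-case diameter of a finite group in terms of its composition factors and the exponents of its abelian normal sections. Here the generators and the target are given, and lattices take the place of exponents.

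**Ideas taken from elsewhere.**

- Lemma 2.2 is the standard entropy argument for almost invariance [KV, EK].
- Lemma 2.3 uses the cube construction of Babai and Szemerédi [BSz].
- Proposition 2.5 combines the "subgroup attack" on Cayley hash functions [PQ] with a random self-reduction in the spirit of [A].
- Dyadic subdivision of a loop into triangles is standard in the study of Dehn functions.
- Section 3.3 uses 3-cycles as in [BBS, KTT], commutators as in [BS], and generators of derived subgroups as in [EMST].
- Lemma 4.2 is a known type of estimate for LLL; compare [DW].

## 2. Random walks and graph pathfinding

### 2.1 Setup

For a nonempty list $Y=(y_1,\dots,y_k)$ of group elements, $Y^M$ is the set of products of at most $M$ elements of $Y\cup Y^{-1}$. Thus $S^r$ is the ball of radius $r$.

A **walk of $t$ steps on $Y$** is a word of $t$ independent letters, each uniform among the $2k+1$ symbols $1,y_1^{\pm1},\dots,y_k^{\pm1}$. We use the same notation for a word and its value. The total variation distance between the laws of two random elements is $d_{TV}$.

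**Definition 2.1.** A *layered group* with parameters $b,h$ and $\gamma,\Delta\ge1$ is a group $G=\langle S\rangle$ with normal subgroups
$$G=G_0\ge G_1\ge\dots\ge G_h=1,\qquad h\ge1,\qquad b\ge\max(100,\,|S|,\,\log|G|,\,h).$$
Elements of each $G/G_i$ have unique names. Products, inverses and the natural maps between these quotients count as elementary operations. Each layer $G_i/G_{i+1}$ has a deterministic solver of one of two kinds.

- **Lattice layer.** The layer is abelian. The solver receives elements $x,y_1,\dots,y_q$ of the layer, with $q\le4b^2$. It either reports that $x\notin\langle y_1,\dots,y_q\rangle$, or returns $z\in\mathbb Z^q$ with $x=\prod y_a^{z_a}$ and $\|z\|_1$ at most $\gamma$ times the minimum.
- **Table layer.** We are given a list $Z_i$ of at most $b$ programs over $S$, of length at most $\Delta$ and with values in $G_i$. The solver writes any element of the layer as a word of length at most $b$ in $Z_i$.

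If there are no table layers, we take $\Delta=1$.

### 2.2 What a few random walks capture

In this subsection $\Gamma$ is any group of order at most $2^b$.

**Lemma 2.2.** *Let $u$ be a walk of $t$ steps on a list $Y$ of $k$ elements of $\Gamma$. For every $g\in Y^M$,*
$$d_{TV}(gu,u)\le M\sqrt{5kb/t}.$$

*Proof.* Write $u_s=x_1\cdots x_s$ for the walk of $s$ steps, and let $H$ denote entropy in nats. The mutual information between $x_1$ and $u_{s+1}$ is $I_s=H(u_{s+1})-H(u_s)$. By the data processing inequality, $I_s$ is non-increasing. Since $I_0+\dots+I_t\le b\ln2$, we have $I_t\le b\ln 2/t$.

The number $I_t$ is also the average, over the $2k+1$ symbols $x$, of the relative entropy of $xu_t$ with respect to $u_{t+1}$. Pinsker's inequality gives, for each symbol,
$$d_{TV}(xu_t,u_{t+1})\le\sqrt{(2k+1)I_t/2}.$$
Apply this to $x=y^{\pm1}$ and to $x=1$. It follows that
$$d_{TV}(y^{\pm1}u_t,u_t)\le\sqrt{2(2k+1)I_t}\le\sqrt{5kb/t}.$$
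The triangle inequality and left invariance of $d_{TV}$ finish the proof. ∎

**Lemma 2.3.** *Let $T=(\tau_1,\dots,\tau_q)$ consist of independent samples from a law $\nu$ on $\Gamma$.*

*(a) A further independent sample lies outside $T^{2b}$ with probability at most $b/q$.*

*(b) If $q=30b$, then $\nu(T^{2b})>2/3$ with probability at least $1-e^{-5b}$.*

*Proof.* Put $C_0=\{1\}$. If $\tau_a\notin C_{a-1}^{-1}C_{a-1}$, put $C_a=C_{a-1}\cup C_{a-1}\tau_a$. This union is disjoint, so the size doubles. Otherwise put $C_a=C_{a-1}$. There are at most $b$ doublings, so $C_a^{-1}C_a\subseteq T^{2b}$ for all $a$.

Step $a$ is a doubling with probability
$$\mathbb E\,\nu(\Gamma\setminus C_{a-1}^{-1}C_{a-1})\ge\mathbb E\,\nu(\Gamma\setminus T^{2b}).$$
Summing over $a$ proves (a).

As long as $\nu(C_{a-1}^{-1}C_{a-1})\le2/3$, step $a$ is a doubling with conditional probability at least $1/3$. The failure probability in (b) is therefore at most $\Pr(\mathrm{Bin}(30b,1/3)\le b)$. By Hoeffding's inequality this is at most $e^{-5b}$. ∎

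**Lemma 2.4 (capture).** *Let $K\trianglelefteq\Gamma$. Let $Y$ be a list of $k$ elements, and let $u$ be a walk of $t=45kbM^2$ steps on $Y$. Let $w(u)\in Ku$ be chosen by a possibly random rule that depends only on the coset $Ku$. Let $T$ consist of $30b$ independent copies of $u\,w(u)^{-1}\in K$. Then, with probability at least $1-e^{-5b}$,*
$$Y^M\cap K\subseteq T^{4b}.$$

*Proof.* Extend the rule arbitrarily to the cosets that the walk cannot reach, and put $\tau=u\,w(u)^{-1}$. Let $g\in Y^M\cap K$. Since $Kgu=Ku$, the element $g\tau$ has the same law as $gu\,w(gu)^{-1}$. Lemma 2.2 gives
$$d_{TV}(g\tau,\tau)\le d_{TV}(gu,u)\le1/3.$$

Fix a list $T$ for which the conclusion of Lemma 2.3(b) holds. Then $\tau\in T^{2b}$ has probability greater than $2/3$, and $g\tau\in T^{2b}$ has probability greater than $1/3$. Both events occur for some value of $\tau$, so $g=(g\tau)\tau^{-1}\in T^{4b}$. ∎

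### 2.3 Short-range pathfinding

From now on $G$ is layered. The first algorithm takes time polynomial in the distance to be covered.

**Proposition 2.5.** *Let $j\le h$ and $M\ge1$. Let $Y$ be a list of at most $4b^2$ programs of length at most $\lambda$, where $\lambda\ge\Delta$. There is a randomized procedure using $(bM\log2\gamma)^{O(1)}$ operations that, on input $g\in G/G_j$, either fails or returns a program with value $g$ in $G/G_j$ and length at most*
$$\lambda M^2(\gamma b)^{O(h)}.$$
*If $g$ lies in the image of $Y^M$, it succeeds with probability at least $1/2$.*

*Proof.* All values are taken in $G/G_j$. At stage $i=0,\dots,j-1$ we hold an element $g_i\in G_i/G_j$, an integer $M_i$, and a list $Y_i$ of programs of length at most $\lambda_i$ with values in $G_i/G_j$. Initially these are $g$, $M$, $Y$ and $\lambda$.

Put $t=320b^5M_i^2$. For $x\in G_i/G_j$, let $w(x)$ be the word that the solver of layer $i$ returns for the image of $x$. In a table layer this is a word in $Z_i$. In a lattice layer it is a word in $Y_i$, and we declare failure if there is no solution or if $\|z\|_1>\gamma t$. There is no failure when $x\in Y_i^t$. In both cases $w(x)$ has length at most $\gamma t\lambda_i$ over $S$.

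Draw independent walks $u_0,u_1,\dots,u_q$ of $t$ steps on $Y_i$, where $q=4b^2$. Set
$$g_{i+1}=g_iu_0\,w(g_iu_0)^{-1},\qquad Y_{i+1}=\big(u_a\,w(u_a)^{-1}\big)_{a=1}^q,$$
and put $M_{i+1}=2b$ and $\lambda_{i+1}=2\gamma t\lambda_i$.

Suppose that no stage fails. Then $g_j=1$. The identities $g_i=g_{i+1}\,w(g_iu_0)\,u_0^{-1}$ give a program for $g$ of length at most $\lambda_1+\dots+\lambda_j$. This is within the stated bound.

Now condition on the earlier stages, and assume that $g_i\in Y_i^{M_i}$. By Lemma 2.2, $g_iu_0$ can be coupled with a walk $u'$, independent of $u_1,\dots,u_q$, so that their values differ with probability at most $1/(4b)$. By Lemma 2.3(a), the element $u'w(u')^{-1}$ lies outside $Y_{i+1}^{2b}$ with probability at most $1/(4b)$.

Thus, with probability at least $1-1/(2b)$, stage $i$ does not fail and $g_{i+1}\in Y_{i+1}^{M_{i+1}}$. There are at most $b$ stages, so the procedure succeeds with probability at least $1/2$. ∎

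### 2.4 From diffusion to true distance

A **scale** is one of the numbers $1,2,4,\dots,2^b$. For each scale $r$ we construct a few words of length proportional to $r$, with respect to which the whole ball $S^r$ is at short range.

**Proposition 2.6.** *With $(b\log2\gamma)^{O(1)}$ operations in expectation, one can construct for every scale $r$ a list $Y_r$ of at most $30b$ programs of length at most $\Delta(\gamma b)^{O(h^2)}r$, such that with probability at least $0.99$,*
$$S^r\subseteq Y_r^{4b}\quad\text{for all scales } r.$$

*Proof.* For $i=0,\dots,h$ we construct lists $Y_r$ of at most $30b$ programs, of length at most $L_ir$, with
$$S^r\subseteq Y_r^{4b}\,G_i\quad\text{for all scales }r.\tag{1}$$
We always keep $Y_1=S$. For $i=0$, let every other list consist of the empty word, and put $L_0=\Delta$. We pass from $i$ to $i+1$ with $L_{i+1}=(\gamma b)^{O(h)}L_i$.

It suffices to construct, for each scale $R\ge2$, a list $Y_R^+$ of $b^{O(1)}$ programs of length at most $(\gamma b)^{O(h)}L_iR$, with
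$$S^R\subseteq (Y_R^+)^{50b^3}\,G_{i+1}.\tag{2}$$
Indeed, Lemma 2.4 with $K=\Gamma=G$, $w=1$ and $M=50b^3$ then replaces $Y_R^+$ by $30b$ walks of $b^{O(1)}$ steps. These satisfy (1) for $i+1$.

For a table layer, take $Y_R^+=Z_i\cup Y_R$.

Now let $A=G_i/G_{i+1}$ be a lattice layer. We write $A$ additively. The group $G/G_i$ acts on it by conjugation, and we write $p\cdot a$ for $pap^{-1}$.

*Step 1: relations at scale $r$.* For each scale $r\ge2$, apply Lemma 2.4 to the list $Y_r\cup Y_{r/2}$, with $\Gamma=G$, $K=G_i$ and $M=12b$.

To obtain $w(u)$, run Proposition 2.5 in $G/G_i$ until it succeeds, using the number of steps of $u$ as the distance bound. The procedure sees only the name of the coset of $u$, as Lemma 2.4 requires. It needs at most two attempts on average.

This gives a list $T_r$ of $30b$ programs with values in $G_i$ and length at most $(\gamma b)^{O(h)}L_ir$, such that
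$$(Y_r\cup Y_{r/2})^{12b}\cap G_i\subseteq T_r^{4b}.\tag{3}$$

*Step 2: conjugates at scale $R$.* Let $2\le r\le R$ be scales. The semidirect product $E=A\rtimes(G/G_i)$ has order at most $2^b$. Consider the list in $E$ formed by the elements $(\tau,1)$ for $\tau\in T_r$ and $(0,y)$ for $y\in Y_R$.

Apply Lemma 2.4 to this list, with $\Gamma=E$, $K=A$, $M=8b+1$ and $w(a,p)=(0,p)$. We obtain walks $u_1,\dots,u_{30b}$ of $b^{O(1)}$ steps. Let $a_1,\dots,a_{30b}\in A$ be their first coordinates. Since $(p\cdot\tau,1)=(0,p)(\tau,1)(0,p)^{-1}$, the lemma gives:
$$\text{for }p\in Y_R^{4b}\text{ and }\tau\in T_r,\quad p\cdot\tau\ \text{ is a sum of at most }4b\text{ terms }\pm a_e.\tag{4}$$

Large multiples of $a_e$ have short programs in $G$. Let $u_e[m]$ be the word obtained from $u_e$ by replacing each letter $(\tau,1)$ by $\tau^m$ and each letter $(0,y)$ by $y$. The word
$$u_e[m]\;u_e[0]^{-1}\tag{5}$$
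is freely equal to a product of conjugates $p\tau^{\pm m}p^{-1}$. There is one conjugate for each letter $(\tau,1)^{\pm1}$ of $u_e$, and $p$ is the product of the $Y_R$-letters before it. Hence (5) lies in $G_i$ and has image $ma_e$ in $A$.

For $0\le m\le R/r$, the length of (5) is at most $(\gamma b)^{O(h)}L_iR$. The reason is that only the letters from $T_r$ are raised to the power $m$, while the long conjugators are not repeated.

Let $Y_R^+$ consist of $Y_R$ and the words (5), for all scales $2\le r\le R$, all $e$, and all powers of two $m\le R/r$.

*Step 3: proof of (2).* Let $g=s_1\cdots s_R$, with each $s_l\in S\cup S^{-1}\cup\{1\}$. For a dyadic interval $I\subseteq[1,R]$ of size $r$, let $g_I$ be the product of its letters.

By (1), choose $\hat g_I\in Y_r^{4b}$ congruent to $g_I$ modulo $G_i$. When $r=1$, take $\hat g_I=g_I$. Let $c_I\in A$ be the image of $g_I\hat g_I^{-1}$.

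If $I$ has left half $I'$ and right half $I''$, put $\rho_I=\hat g_{I'}\hat g_{I''}\hat g_I^{-1}$. By (3), $\rho_I\in T_r^{4b}$. From $g_I=g_{I'}g_{I''}$ we obtain, in $A$,
$$c_I=c_{I'}+g_{I'}\cdot c_{I''}+\rho_I .$$
Since $c_I=0$ for intervals of size one, iteration gives
$$c_{[1,R]}=\sum_{|I|\ge2}p_I\cdot\rho_I,$$
where $p_I$ is the product of the letters to the left of $I$. By (1), $p_I$ acts on $A$ as an element of $Y_R^{4b}$.

There are $R/r$ intervals of size $r$. By (4), their total contribution has the form
$$\sum_e m_ea_e,\qquad \sum_e|m_e|\le16b^2R/r.$$
Divide each $|m_e|$ by $R/r$ and expand the remainder in binary. The contribution becomes a sum of at most $16b^2+30b\cdot b=46b^2$ terms $\pm ma_e$, where each $m\le R/r$ is a power of two.

There are at most $b$ values of $r$. Together with $\hat g_{[1,R]}\in Y_R^{4b}$, this expresses $g$ modulo $G_{i+1}$ by at most $46b^3+4b\le50b^3$ letters from $Y_R^+$. This proves (2).

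The whole construction applies Lemma 2.4 at most $3b^3$ times. All applications succeed with probability at least $1-3b^3e^{-5b}\ge0.99$. Each new program adds lines to the existing ones, so the number of operations is as stated. ∎

**Proof of Theorem 1.** If $g=1$, return the empty word. Otherwise construct the lists of Proposition 2.6, abandoning the construction if it exceeds 100 times the bound on its expected cost.

For $R=1,2,4,\dots,2^b$, run Proposition 2.5 up to $b$ times, with $j=h$, $Y=Y_R$ and $M=4b$. Stop at the first success.

Since $|g|<2^b$, there is a scale with $|g|\le R<2|g|$. If the lists are correct, then $g\in Y_R^{4b}$, and a success occurs by this scale with probability at least $1-2^{-b}$. A success at this or an earlier scale gives length at most $\Delta(\gamma b)^{O(h^2)}|g|$. ∎

## 3. Analysis for permutation groups

We now make an arbitrary nontrivial $G\le S_n$ into a layered group, with $b=\max(100,n^4,|S|)$. We use the following published results. Several of them rest on the classification of finite simple groups, which Section 2 did not need.

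- **(F1)** [Se, L, KL] For permutation groups given by generators, the following take polynomial time: orders, membership, normal closures, stabilizer chains, the lexicographically least element of a coset, chief series, centralizers of chief factors, and a faithful action of degree at most $n$ of each simple quotient.
- **(F2)** [GPRV] A primitive group of degree $m$ has at most $3\log m$ composition factors.
- **(F3)** [HS] Every connected Cayley graph of a transitive group of degree $n$ has diameter $\exp(O(\log^4n\log\log n))$.
- **(F4)** [Ca] A non-abelian simple subgroup of $S_n$ is isomorphic to an alternating group or has order $n^{O(\log n)}$.
- **(F5)** [B+] For a permutation group isomorphic to $A_l$ with $l\ge11$, an isomorphism onto $A_l$ can be constructed and evaluated in Las Vegas polynomial time.

### 3.1 A short normal series

Call a group *semisimple* if it is a direct product of non-abelian simple groups. Let $\operatorname{Res}X$ be the intersection of the normal subgroups of $X$ with non-abelian simple quotient, or $X$ if there are none. It is the smallest normal subgroup with semisimple quotient. Each subgroup in this intersection is the centralizer of a factor of any chief series, so (F1) finds them all.

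Put $\Psi(X)=\operatorname{Res}(X')$, where $X'$ is the derived subgroup.

**Lemma 3.1.** *Let $X\le S_n$.*

*(a) $\Psi^j(X)=1$ for some $j\le3\log n$.*

*(b) For an integer $P\ge1$, at most $3n(\log n)/P$ composition factors of $X$ have prime order greater than $P$.*

*Proof.* (a) Let $\delta(X)$ be the least $j$ with $\Psi^j(X)=1$. Since $\Psi(X)<X$ for $X\ne1$, the number $\delta(X)$ is at most the composition length.

Quotients and normal subgroups of semisimple groups are semisimple. Hence $\Psi$ commutes with epimorphisms, and $\Psi(K)\le\Psi(X)$ for $K\trianglelefteq X$. It follows that $\delta(X)\le\delta(X/K)+\delta(K)$. It also follows that $\delta(X)$ is the maximum of $\delta$ over the groups induced on the orbits.

So assume that $X$ is transitive and $n\ge2$. Choose a system of $m\ge2$ blocks on which $X$ acts primitively, and let $K$ be the kernel of this action. The orbits of $K$ have size at most $n/m$. By (F2) and induction, $\delta(X)\le3\log m+3\log(n/m)=3\log n$.

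(b) Put $\kappa=3(\log n)/P$. We show that a group of degree $n'\le n$ with $o$ orbits has at most $\kappa(n'-o)$ such factors. The induction is on the degree and then on the order.

For an intransitive group, add the bounds for the group induced on one orbit and for the kernel acting on the remaining points.

For a transitive group with $n'\ge2$, take $m$ and $K$ as above. The primitive quotient contributes nothing if $m\le P$, and at most $3\log n\le\kappa(m-1)$ otherwise. The group $K$ has at least $m$ orbits, so it contributes at most $\kappa(n'-m)$. ∎

We use the series
$$G_0=G,\qquad G_{2j+1}=G_{2j}',\qquad G_{2j+2}=\operatorname{Res}G_{2j+1}.$$
It has length $h\le6\log n$, and its layers are alternately abelian and semisimple. Cosets are named by their lexicographically least elements.

### 3.2 Abelian layers

Let $x,y_1,\dots,y_q$ lie in an abelian layer $A$. Put
$$\Lambda=\{z\in\mathbb Z^q:\ \textstyle\prod y_a^{z_a}=1\},\qquad A_a=\langle y_1,\dots,y_a\rangle.$$
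Each quotient $A_a/A_{a-1}$ is cyclic, and the primes dividing its order are at most $n$. Discrete logarithms in it can therefore be computed one prime factor at a time, with at most $n$ membership tests per factor.

In polynomial time this gives a triangular basis of $\Lambda$. It also gives a vector $z^0$ with $x=\prod y_a^{z^0_a}$, if one exists. The lattice $\Lambda$ has index at most $|A|$ in $\mathbb Z^q$.

The solutions are the vectors $z^0-v$ with $v\in\Lambda$. A CVP algorithm of ratio $\alpha$ on inputs of length $b^{O(1)}$ is thus a solver with $\gamma=2b\alpha$. The factor $2b\ge\sqrt q$ accounts for the change of norm.

### 3.3 Semisimple layers

Below, $Q$ denotes a bound of the form $\exp((\log n)^{O(1)})$. It may increase a bounded number of times within a proof. Generating lists have $n^{O(1)}$ elements, which can always be arranged by discarding redundant ones.

By (F3) and Lemma 2.2, a walk of $Q$ steps on the generators of a transitive group of degree at most $n^2$ is within $n^{-5}$ of uniform. To see this, average the bound of Lemma 2.2 over all $g$.

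**Lemma 3.2.** *Let $H=\langle Y\rangle\le S_n$ be non-abelian and simple. After preprocessing in expected time $Q$, any element of $H$ can be written, deterministically in time $Q$, as a word of length at most $Q$ in $Y$.*

*Proof.* If $|H|=n^{O(\log n)}$, use breadth-first search and (F3). Otherwise, by (F4) and (F5), we may identify $H$ with $A_l$, where $11\le l\le n$.

Choose $a\in\{l-6,\dots,l-3\}$ coprime to 6. The elements consisting of one 3-cycle, one $a$-cycle and fixed points make up the fraction
$$\frac{2}{3a\,(l-3-a)!}\ge\frac1{9l}$$
of $A_l$. Sample walks until such an element $u$ appears. Then $u^a$ is a 3-cycle.

Its conjugate by a fresh walk equals any prescribed 3-cycle with probability at least $l^{-3}-n^{-5}$. So polynomially many trials, in expectation, give words for all 3-cycles. Every even permutation is an explicit product of at most $l$ of them. ∎

**Lemma 3.3.** *The conclusion of Lemma 3.2 also holds for the quotient $X/\operatorname{Res}X$, for any $X=\langle Y\rangle\le S_n$.*

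*Proof.* Write the quotient as $H_1\times\dots\times H_k$, with projections $\pi_a$. Here $k\le\log n!\le n^2$. By (F1), Lemma 3.2 applies to each $H_a$. Assume that $k\ge2$, and fix $a$.

For each $a'\ne a$, the group $H_a\times H_{a'}$ is transitive of degree at most $n^2$. Take a walk $u$ that is nearly uniform on it, and let $w$ be the word for $\pi_{a'}(u)$ from Lemma 3.2. Then $uw^{-1}$ is trivial in $H_{a'}$. With probability at least $1/2$ it is nontrivial in $H_a$, and we repeat until this happens.

Now merge these $k-1$ words in pairs. Suppose that $x$ and $x'$ are both nontrivial in $H_a$. The normal closure algorithm lists conjugates of $\pi_a(x')$ that generate $H_a$. One of them does not commute with $\pi_a(x)$. Write its conjugator as a word $v$ by Lemma 3.2.

The commutator $[x,v^{-1}x'v]$ is nontrivial in $H_a$. It is trivial in every factor in which $x$ or $x'$ is trivial. One round of merging turns length $\ell$ into at most $4\ell+4Q$. After $\lceil\log k\rceil$ rounds we have a word of length $O(k^2Q)$ that is nontrivial only in $H_a$.

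Conjugates of this word, found in the same way, generate $H_a$ and are trivial in the other factors. Apply Lemma 3.2 to these generators, and concatenate the resulting words over all $a$. ∎

**Proposition 3.4.** *In expected quasi-polynomial time, all semisimple layers of $G$ can be made into table layers with $\Delta=\exp((\log n)^{O(1)})$.*

*Proof.* We construct successively a generating list $S_i$ of each $G_i$, so that the elements of $S_{i+1}$ are words of length at most $Q$ in $S_i$. Start with an irredundant sublist of $S$, and discard redundant elements after each step.

If $G_{i+1}=G_i'$, start with the commutators of elements of $S_i$. Keep adding a conjugate of a listed element by an element of $S_i$, as long as this enlarges the subgroup. There are at most $\log n!$ enlargements, so the lengths are at most $4+2\log n!$.

If $G_{i+1}=\operatorname{Res}G_i$, Lemma 3.3 supplies coset representatives of length at most $Q$. By Schreier's lemma, $G_{i+1}$ is generated by $S_i^{2Q+1}\cap G_{i+1}$. Apply Lemma 2.4 with $\Gamma=G_i$, $K=G_{i+1}$ and these representatives, using $n^2$ as the bound on $\log|\Gamma|$. It gives generators of $G_{i+1}$ of quasi-polynomial length. We check the order and repeat if necessary.

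The bound $Q$ does not depend on $i$, so the elements of $S_i$ have length at most $Q^i$ over $S$.

For a semisimple layer $H_1\times\dots\times H_k$, take the transversals of a stabilizer chain in each $H_a$. Let $Z_i$ consist of the words for these elements given by Lemma 3.3. There are at most $kn^2\le b$ of them. Sifting writes any element of the layer as a product of at most $kn\le b$ of them. Their length over $S$ is at most $Q^{h}=\exp((\log n)^{O(1)})$. ∎

## 4. Mathematical contributions

### 4.1 Lower bound: lattices inside abelian permutation groups

As in [J, LT], we realize a large cyclic group on few points by using many small primes.

**Proposition 4.1.** *A pathfinding algorithm for abelian permutation groups with polynomial time and ratio gives such an algorithm for CVP. The same holds with "quasi-polynomial" in place of "polynomial".*

*Proof.* Take a CVP instance of sufficiently large length $N$, with basis matrix $B\in\mathbb Z^{m\times k}$ and target $v\in\mathbb Z^m$. If $v$ lies in the lattice, linear algebra solves the instance. Otherwise
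$$\delta=\min_{x\in\mathbb Z^k}\|v-Bx\|_1\ge1.$$
A minimizer $x^*$ satisfies $\|Bx^*\|_1\le2\|v\|_1$. By Cramer's rule, $\|x^*\|_1\le\lambda:=2^{N^3}$.

Let $W$ be the product of the first $N^4$ primes. The group $(\mathbb Z/W)^m$ acts faithfully on at most $N^{10}$ points, with one cycle for each coordinate and each prime. Take as generators the $m$ unit vectors and the columns of $\lambda B$. Take $g=\lambda v$ as the target. Then
$$|g|\le\lambda\delta+\|x^*\|_1\le2\lambda\delta.$$

Let $\alpha$ be the ratio of the algorithm on this input. It is at most quasi-polynomial in $N$, so $\alpha\le2^N$. The exponent sums of the returned program can be computed line by line. They give integer vectors $y,x$ with
$$y+\lambda Bx\equiv\lambda v\pmod W,\qquad\|y\|_1+\|x\|_1\le2\alpha\lambda\delta.$$
All entries in this congruence have size $2^{O(N^3)}$, while $W\ge2^{N^4}$. The congruence is therefore an equality, and $\|v-Bx\|_1=\|y\|_1/\lambda\le2\alpha\delta$. In the Euclidean norm the ratio is at most $2\alpha\sqrt m$. ∎

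### 4.2 Upper bounds and the algorithms

**Proof of Theorem 2.** By Proposition 4.1, it remains to derive the pathfinding algorithms from a CVP algorithm.

Repeat the CVP algorithm and keep the closest lattice vector found. Polynomially many repetitions make the error probability so small that, with probability at least $0.99$, one choice of random bits works for all inputs of the relevant length $b^{O(1)}$. Fix such a choice at random. Section 3.2 then provides deterministic solvers for the abelian layers.

For (a), the ratio $\gamma$ is quasi-polynomial. Lemma 3.1 gives $h=O(\log n)$, and Proposition 3.4 gives a quasi-polynomial $\Delta$. Theorem 1 now yields quasi-polynomial time and ratio.

For (b), use the derived series. Then $h$ is fixed, $\Delta=1$ and $\gamma=b^{O(1)}$. Theorem 1 yields polynomial time and ratio. ∎

**Lemma 4.2.** *For a lattice of index $D$ in $\mathbb Z^q$, CVP can be solved in polynomial time with ratio $2\sqrt q\,2^{\sqrt{\log D}}$.*

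*Proof.* Run LLL [LLL] from a triangular basis. Its Gram–Schmidt lengths $\beta_1,\dots,\beta_q$ are positive integers with product $D$. An LLL swap at positions $a,a+1$ produces two lengths that are both at least the old $\beta_{a+1}$. So all lengths stay at least 1. At the end we also have $\beta_{a+1}\ge\beta_a/\sqrt2$.

Suppose that $\beta_i=2^f\beta_j$, with $i<j$ and $f>0$. Then $j-i\ge2f$, and $\beta_{i+a}\ge2^{f-a/2}$ for the integers $0\le a\le2f$. Multiplying gives $D\ge2^{f^2}$. Hence $\beta_i\le F\beta_j$ for all $i\le j$, where $F=2^{\sqrt{\log D}}$.

Apply the nearest plane algorithm [Ba]. Its error vector $e$ has Gram–Schmidt components of size at most $\beta_i/2$. Let $e^*$ be the error of a closest vector. If $e\ne e^*$, let $j$ be the last index at which the two lattice vectors have different coefficients. The components of $e$ and $e^*$ agree beyond $j$, and $\|e^*\|\ge\beta_j/2$. Therefore
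$$\|e\|^2\le\|e^*\|^2+\tfrac14\sum_{i\le j}\beta_i^2\le(1+qF^2)\|e^*\|^2.\qquad∎$$

**Proof of Theorem 3.** (a) Put $P=\lceil n^{1/3}\rceil$. Split each abelian layer in two by inserting the preimage of its Hall subgroup for the primes at most $P$. This preimage is normal in $G$. It is generated by $G_{i+1}$ and suitable powers of the generators of $G_i$. The series still has length $O(\log n)$.

A layer involving only primes at most $P$ has exponent at most $n^P$, because every prime power dividing the order of a permutation is at most $n$. Its solver returns $0$ for the trivial target. For other targets it reduces the vector $z^0$ of Section 3.2 modulo the exponent. The ratio is at most $4b^2n^P$.

A layer $A$ involving only larger primes has $\log|A|\le3n(\log n)^2/P$, by Lemma 3.1(b). Here we use Lemma 4.2.

In both cases $\gamma=\exp(O(n^{1/3}\log n))$. Theorem 1 and Proposition 3.4 give the claim.

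(b) Let $G_i$ consist of the elements of $G$ whose entries vanish on the superdiagonals $1,\dots,2^i-1$. These subgroups form a normal series of length at most $\lceil\log r\rceil$. A coset of $G_i$ is named by its entries on those superdiagonals.

The entries on the superdiagonals $2^i,\dots,2^{i+1}-1$ embed $G_i/G_{i+1}$ in a power of $\mathbb Z/m$. So $\Lambda$ and $z^0$ can be computed by integer linear algebra. Apply Lemma 4.2 with $D\le m^{r^2}$, and then Theorem 1. ∎

### 4.3 Compressed geodesics and God's number

**Proof of Theorem 4.** Run the cube construction of Lemma 2.3 along the list $S$. The elements that cause a doubling form a sublist $S_*$ of size at most $b$, and $S\subseteq S_*^{2b}$. Replacing $S$ by $S_*$ multiplies distances by at most $2b$.

The derived series, with exact solvers, makes $G$ a layered group with $\gamma=\Delta=1$. A successful run of the algorithm of Theorem 1 produces the required program. ∎

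**Corollary 4.3.** *A pathfinding algorithm of ratio $\alpha$ for a permutation group determines its diameter $d$ within a factor $2\alpha$, with probability at least $2/3$, using a bounded number of calls.*

*Proof.* At least half of the elements satisfy $|g|\ge d/2$. Otherwise every element would be a product of two elements of length less than $d/2$.

Choose ten uniformly random elements. Run the algorithm ten times on each and keep the shortest correct program for each element. With probability at least $2/3$, the largest of the ten lengths lies between $d/2$ and $\alpha d$. ∎

Deciding whether the diameter is at most a given binary number is PSPACE-complete [LT].

### 4.4 Open problems

The loss $(\gamma b)^{O(h^2)}$ comes from treating the layers one after another. We do not know whether it can be replaced by $(\gamma b)^{O(1)}$ for all soluble groups. That would extend Theorem 2(b) to unbounded derived length. To reach a polynomial version of Theorem 2(a) by this method, one would also need tables of polynomial length. This requires a polynomial bound on the diameter of $A_n$.
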